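# Non-Bayesian Grading of an Expert's Experience

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a test that uses one realization of a binary stochastic process to grade how much a potential expert knows, with no prior and no restriction on the distribution. The expert has privately seen $k$ independent realizations of the process. He divides time into windows and predicts that each will contain a 1, for as long as 1's keep occurring. His grade is the number of windows his prediction survives. One strategy reaches grade $d$ with probability at least $1-d/(k+1)$ under every distribution. Conversely, for every Borel strategy, randomized or not, there is a distribution under which this probability is at most $e^{-d/(10(k+1))}$, up to an arbitrarily small error. Hence the grade he can guarantee is of order $k$, for every $k$. Up to a constant factor, no test separates two sample sizes better. For tests that reject in finite time, we also show that a Baire category condition determines which error rates can be reached with a finite, sequentially chosen sample. **JEL Classification:** C12, C14, D83

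## 1 Introduction

Alice wishes to evaluate Bob, who claims to be informed about a stochastic process. Bob does not claim to know its distribution. He claims experience: he says that he has watched the process unfold on a million independent occasions. For example, the process may be the sequence of relapses of a patient, and Bob may be a physician. Alice cannot inspect his records. She has no prior, she considers every distribution possible, and she will see only one realization. Can she distinguish a million observations from a thousand?

Dekel and Feinberg (2005) showed that an expert who knows the distribution can always predict a topologically small (category 1) event. They noted that their framework does not measure partial information. They asked whether it could be extended to rank the quality of predictions, and to cover information that does not take the form of a distribution. We answer these questions for an expert whose information is a sample.

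We look for a grade, based on Bob's prediction and one realization, with two properties.

1. With $k$ observations, Bob can obtain a grade of order $k$ with high probability, whatever the distribution. If he knows the distribution, he can obtain an infinite grade with high probability.

2. With only $k$ observations, whatever strategy Bob uses, there is a distribution under which he is unlikely to obtain a grade much higher than $k$.

The quantifiers in property 2 are the usual ones for non-manipulability. The distribution must be allowed to depend on the strategy, since Bob could guess any fixed distribution. The grade therefore measures what Bob can *guarantee*. A Bob who evaluates contracts by their worst case will agree to be heavily penalized for a low grade only if he has enough experience.

The literature has concentrated on separating full knowledge from none. An uninformed Bob can pass calibration tests (Foster and Vohra (1998)). He can also pass, with high probability, any test that passes the truth and either has a finite horizon (Sandroni (2003)) or is a Borel function of the realized outcomes and forecasts (Shmaya (2008)). Dekel and Feinberg (2006) obtained a non-manipulable test under the continuum hypothesis, and Olszewski and Sandroni (2009) constructed one explicitly without it. These results concern the two ends of our scale. Al-Najjar and Weinstein (2008) and Feinberg and Stewart (2008) test several forecasters against one another. Deb, Pai and Said (2018) and Whitmeyer and Zhang (2026) study differences in the ability to learn, in models with priors and a restricted set of distributions.

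There are good reasons to doubt that the intermediate grades exist. With finitely many possible realizations, the minimax theorem implies that data never improve Bob's guarantee. With countably many, ninety-nine observations bring him within one percentage point of full knowledge, in every test (Proposition 7). And if the distribution is drawn from a prior known to Bob, he can do without data altogether, by treating the average distribution as the truth. So property 2 cannot be proved in the usual statistical way, by finding an unfavorable prior.

To see where a grade might come from, ask Bob to name a date by which the first 1 will occur, if it ever does. If he names the latest such date in his sample, he is wrong with probability at most $1/(k+1)$. This is the tolerance limit of Wilks (1941). Now ask him for a second date, by which another 1 will have occurred after the first date, then for a third, and so on. He answers all these questions in advance. Together the answers predict a nowhere dense event. His grade is the number of answers that hold up before the first wrong one.

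Each answer puts at risk at most one of the $k+1$ realizations, and this gives property 1. Our main result, Theorem 3, is property 2. The difficulty is that Bob sees his $k$ realizations in their entirety. He can use them to compute enormous dates, and it would seem that one sufficiently extreme observation could protect all his answers at once.

We construct a distribution under which Bob runs out of room. Its realizations consist of blocks of activity separated by a random fractal set of gaps. The activity is chosen, by a category argument, so that once all of Bob's realizations are active in the same block, his dates are unlikely to lie beyond that block. The gaps are just sparse enough for such a block to appear early. Bob must then squeeze his windows into a stretch in which almost every additional window runs a fresh risk, of order $1/k$, of falling in a gap of Alice's realization.

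Several ingredients come from elsewhere. The test for an infinite grade is a variant of the construction of Olszewski and Sandroni (2009). Describing small sets by partitions into intervals is standard in set theory (see Blass (2010)), and the random gaps are those of percolation on a tree (see Hawkes (1981)). The closest work we know is in learning theory. Ben-David et al. (2019) use a sample to predict a finite set containing the next observation. They obtain error $d/(k+1)$ on a set of cardinality $\aleph_{d-1}$, by the leave-one-out argument that we use for property 1, and their lower bounds come from cardinal arithmetic. Hart (2019) used continuity on a comeager set, as we do, to show that their problem has no Borel solution on the unit interval. Our scale lives on the ordinary space of binary sequences, is attained by an explicit strategy, and needs no additional axioms.

The next section defines the grade and proves the two properties for Borel strategies. In Section 3 we show that the grade is optimal up to a constant factor, and we identify category as the obstacle to passing a finite-time test with finitely many observations. We also discuss other kinds of information and other spaces of realizations.

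## 2 A (non-Bayesian, non-Parametric) Grade for Experience

Let $\Omega=\{0,1\}^{\mathbb N}$ with the product topology, with dates numbered $1,2,\dots$. For a space $X$, let $\Delta(X)$ be the set of Borel probability measures on $X$. We give $\Delta(\Omega)$ the weak* topology.

A *schedule* is a sequence of integers $0=c_0<c_1<c_2<\cdots$. The schedules form a Polish space $C$ in the product topology. The $i$-th *window* of $c$ is $\{c_{i-1}+1,\dots,c_i\}$. A realization $x$ *misses* a window if it equals 0 throughout the window and equals 1 at some later date. The *grade* $G(c,x)$ is the number of windows that precede the first one missed by $x$, and is $\infty$ if none is missed. A miss becomes known in finite time, so $\{x:G(c,x)<d\}$ is open for every $d\le\infty$.

A *strategy with $k$ observations* is a Borel map $\sigma:\Omega^k\to\Delta(C)$. For $k=0$ it is just a random schedule. Given $\mu\in\Delta(\Omega)$, the realizations $x_0,x_1,\dots,x_k$ are drawn independently from $\mu$. Bob sees $x_1,\dots,x_k$ and draws $c$ from $\sigma(x_1,\dots,x_k)$. Alice sees $c$ and $x_0$, and assigns the grade $G=G(c,x_0)$. We write $P_{\mu,\sigma}$ for the resulting probability.

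Alice can also ask Bob for a distribution and compute the schedule herself. Let $n(x,s)$ be the first date after $s$ at which $x$ equals 1, with $n(x,s)=s+1$ if there is none. Then $x$ misses window $i$ exactly when $n(x,c_{i-1})>c_i$. For $\nu\in\Delta(\Omega)$ and $0<\varepsilon<1$, define the schedule $c^\varepsilon(\nu)$ recursively by

$$c_i=\min\Big\{t>c_{i-1}:\ \nu\{x:n(x,c_{i-1})>t\}\le\varepsilon2^{-i}\Big\}.\tag{1}$$

When $\nu$ has finite support, (1) also makes sense for $\varepsilon=0$.

We begin with property 1. It asks no more of Bob than to report the true distribution or the empirical one.

**Proposition 1** *(a) For every schedule $c$, the set $S_c=\{x:G(c,x)=\infty\}$ is closed and nowhere dense. If $c=c^\varepsilon(\mu)$, then $\mu(S_c)\ge1-\varepsilon$.*

*(b) Let $k\ge1$ and $0\le\varepsilon<1$. Let $\sigma$ report $c^\varepsilon(\nu)$, where $\nu$ is the empirical distribution of $x_1,\dots,x_k$. Then for every $\mu$ and every $d\ge1$,*

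$$P_{\mu,\sigma}(G<d)\le\varepsilon+\frac d{k+1}.$$

**Proof.** (a) We have noted that the complement of $S_c$ is open. Any history of length $t$ can be continued with 0's through date $c_{t+1}$ and then a 1. Since $c_t\ge t$, this continuation misses window $t+1$. Hence $S_c$ has empty interior. The last assertion follows by summing the bounds in (1).

(b) Let $a_i=\lfloor k\varepsilon2^{-i}\rfloor$. By (1), $c_i$ is the $(a_i+1)$-th largest of the numbers $n(x_j,c_{i-1})$, $j=1,\dots,k$. Apply the same recursion, with the same $a_i$, to all of $x_0,\dots,x_k$, and call the result $c^*$. At each step $i\le d$, mark $a_i+1$ indices $j$ with the largest values of $n(x_j,c^*_{i-1})$, breaking ties arbitrarily. At most $d+\varepsilon k$ indices are marked.

Suppose $j$ is unmarked. By induction on $i$, deleting $x_j$ does not change $c^*_1,\dots,c^*_d$. Moreover, $n(x_j,c^*_{i-1})\le c^*_i$ for all $i\le d$. So $x_j$ gives a grade of at least $d$ to the schedule computed from the other $k$ realizations. Thus at most $d+\varepsilon k$ of the $k+1$ realizations give a grade below $d$ when left out. By symmetry, each is equally likely to do so. ■

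For property 2 we need an elementary fact about branching processes. Consider a complete binary tree with $2^H$ leaves. In a *$\rho$-percolation*, each node, including the root, is *kept* independently with probability $\rho$. A leaf is *alive* if all $H+1$ nodes on the path from the root to the leaf are kept.

**Claim 2** *Let $r=\rho^k>1/2$. In $k$ independent $\rho$-percolations of the same tree, the probability that some leaf is alive in all of them is at least $s=2-1/r$, for every $H$.*

**Proof.** The nodes kept in all $k$ percolations form an $r$-percolation. If $s_H$ is the probability in question, then $s_0=r\ge s$ and $s_{H+1}=r\,(1-(1-s_H)^2)$. The right side is increasing in $s_H\in[0,1]$, and it equals $s$ when $s_H=s$. ■

Our main result states that no strategy does much better than reporting the empirical distribution.

**Theorem 3** *Let $\sigma$ be any Borel strategy with $k\ge0$ observations, and let $\eta>0$.*

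*(a) There is a $\mu\in\Delta(\Omega)$ such that*

$$P_{\mu,\sigma}(G\ge d)\le\exp\Big(-\frac d{10(k+1)}\Big)+\eta\qquad\text{for every }d\ge1.$$

*(b) If $k$ exceeds a number that depends only on $\eta$, there is a $\mu\in\Delta(\Omega)$ such that*

$$P_{\mu,\sigma}(G\ge d)\le2^{-d/k}+\eta\qquad\text{for every }d\ge1.$$

**Proof.** If $k=0$, choose $N$ with $\sigma\{c:c_1>N\}\le\eta$, and let $\mu$ be concentrated on the realization that has $N$ zeros followed by ones. Then $P_{\mu,\sigma}(G\ge1)\le\eta$.

Assume from now on that $k\ge1$. Let $r\in(1/2,1)$, $\rho=r^{1/k}$ and $s=2-1/r$, and suppose that $\rho>1-s$. Let $Y$ be a random variable with $\Pr(Y\ge i)=(1-s)^i$ for $i=0,1,\dots$, and put

$$\kappa=E\big[\rho^{-Y}\big]=\frac{s}{1-(1-s)/\rho}.$$

We show that for every $\delta\in(0,1)$ there is a $\mu$ with

$$P_{\mu,\sigma}(G\ge d)\le\kappa\rho^{d}+4\delta\qquad\text{for every }d\ge1.\tag{2}$$

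Choose positive integers $D$, $H$ and $m$ such that

$$\kappa\rho^D\le\delta,\qquad\rho^{H+1}\le\delta,\qquad k^2/m\le\delta.$$

*Step 1: bounding Bob's dates.* For a sample $\mathbf x\in\Omega^k$, let $f(\mathbf x)$ be the least $N$ such that

$$\sigma(\mathbf x)\{c:c_D\le N\}\ge1-\delta.$$

The function $f:\Omega^k\to\mathbb N$ is Borel. A Borel function between Polish spaces has a continuous restriction to some dense $G_\delta$ set (Kechris (1995), Theorem 8.38). So there are dense open sets $O_1\supset O_2\supset\cdots$ in $\Omega^k$ such that the restriction of $f$ to $Q=\bigcap_lO_l$ is continuous.

An *array* $u$ is a $k$-tuple of binary words of a common length $|u|$. Let $[u]\subset\Omega^k$ be the set of samples that begin with $u$. Call $u$ *$l$-good* if

$$[u]\subset O_l\quad\text{and}\quad f(\mathbf x)\le|u|\ \text{ for all }\mathbf x\in[u]\cap Q.$$

Every extension of an $l$-good array is $l$-good. Also, every array $u$ has an $l$-good extension. Indeed, take $\mathbf x\in[u]\cap Q$. The set $O_l$ is a neighborhood of $\mathbf x$, and $f$ is constant on a neighborhood of $\mathbf x$ in $Q$. Hence every sufficiently long initial segment of $\mathbf x$ is $l$-good.

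*Step 2: the blocks.* We define dates $0=t_0<t_1<\cdots$ and, for each $l\ge1$, binary words $w_l^1,\dots,w_l^m$ of length $t_l-t_{l-1}$. Each word will contain a 1, and the following will hold.

(∗) For every array $u$ of length $t_{l-1}$ and all distinct $a_1,\dots,a_k\in\{1,\dots,m\}$, the array $u$ followed by $(w_l^{a_1},\dots,w_l^{a_k})$ is $l$-good.

Given $t_{l-1}$, start with $m$ words that each consist of a single 1. There are finitely many choices of $(u,a_1,\dots,a_k)$, and we treat them in turn. At each turn, use Step 1 to extend the words numbered $a_1,\dots,a_k$ so that the requirement holds for this choice. Pad the other words with 0's to the same length. Later extensions preserve the requirements already met. After the last turn, let $t_l-t_{l-1}$ be the common length of the words. We call $\{t_{l-1}+1,\dots,t_l\}$ *block $l$*.

*Step 3: the distribution.* Take an infinite row of complete binary trees $T_1,T_2,\dots$, each with $2^H$ leaves. Number all the leaves $1,2,\dots$ from left to right, and associate leaf $l$ with block $l$. Each node then spans an interval of dates, namely the union of the blocks of the leaves below it.

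Draw a realization $x$ as follows. Choose a *label* $a$ uniformly from $\{1,\dots,m\}$, and independently perform a $\rho$-percolation on each tree. On block $l$, let $x$ equal $w_l^a$ if leaf $l$ is alive, and let it equal 0 otherwise. Let $\mu$ be the distribution of $x$. We generate $x_0,\dots,x_k$ in this way, with independent labels and percolations.

*Step 4: Bob's windows end early.* Call a leaf *common* if it is alive for each of $x_1,\dots,x_k$. By Claim 2, each tree has a common leaf with probability at least $s$, independently across trees. So almost surely there are infinitely many common leaves. Let $J$ be the index of the first tree that has one. Then $J-1$ is stochastically dominated by $Y$, and hence

$$E\big[\rho^{-(J-1)}\big]\le\kappa.\tag{3}$$

With probability at least $1-\delta$ the labels of $x_1,\dots,x_k$ are distinct. In that case (∗) shows that, for every common leaf $l$, the first $t_l$ dates of the sample $\mathbf x=(x_1,\dots,x_k)$ form an $l$-good array. So $\mathbf x$ almost surely lies in infinitely many of the sets $O_l$, and therefore in $Q$. Applying goodness at the first common leaf, we find that $f(\mathbf x)$ is at most the last date spanned by $T_J$.

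Let $A$ be the event that $c_D$ is at most this date. By the definition of $f$, the probability of $A$ is at least $1-2\delta$.

*Step 5: each window adds a risk.* Fix $d\le D$. Condition on the labels and percolations of $x_1,\dots,x_k$ and on the schedule $c$, and suppose that $A$ occurs. The percolations of $x_0$ are independent of all these variables.

Almost surely $x_0$ has infinitely many alive leaves, and hence infinitely many 1's. So $G\ge d$ requires that each of the first $d$ windows meet the block of a leaf that is alive for $x_0$. If one of these windows lies within a single block, the conditional probability of $G\ge d$ is therefore at most $\rho^{H+1}\le\delta$.

Otherwise each of the $d$ windows meets at least two blocks. They all lie within the span of $T_1,\dots,T_J$. Since they are disjoint intervals, at most $J-1$ of them meet more than one tree. For each remaining window $W$, let $v(W)$ be the lowest node whose span contains $W$. This node is not a leaf, and $W$ meets the spans of both its children. So $W$ contains the last date spanned by the left child of $v(W)$. It follows that different windows have different nodes $v(W)$.

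If $v(W)$ is not kept in the percolation of $x_0$, then $x_0$ equals 0 throughout $W$. Hence $G\ge d$ requires at least $d-J+1$ specified nodes to be kept, and its conditional probability is at most $\rho^{d-J+1}$. This bound holds trivially when the exponent is negative.

Combining the two cases with (3) and the bound on the probability of $A$, we obtain

$$P_{\mu,\sigma}(G\ge d)\le\kappa\rho^d+3\delta\qquad\text{for }d\le D.$$

For $d>D$ we have $P_{\mu,\sigma}(G\ge d)\le P_{\mu,\sigma}(G\ge D)\le4\delta$. This proves (2).

*Step 6: the constants.* For (a), take $r=3/4$ and $\delta\le\eta/4$. Then $s=2/3$ and $\rho\ge3/4>1-s$. By Jensen's inequality, $\kappa\le(E[r^{-Y}])^{1/k}=(6/5)^{1/k}$. So for $d\ge1$,

$$\kappa\rho^d\le\Big(\tfrac65\big(\tfrac34\big)^d\Big)^{1/k}\le\big(\tfrac9{10}\big)^{d/k}\le e^{-d/(10k)}.$$

For (b), take $r$ so close to $1/2$ that $r^t\le2^{-t}+\eta/3$ for all $t\ge0$. With $r$ fixed and $k\to\infty$, we have $\rho\to1$ and $\kappa\to1$. So for large $k$ we have $\rho>1-s$ and $\kappa\le1+\eta/3$. Now apply (2) with $\delta\le\eta/12$. ■

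Let $V(k,d)=\sup_\sigma\inf_\mu P_{\mu,\sigma}(G\ge d)$ be the probability of reaching grade $d$ that $k$ observations can guarantee. Proposition 1 with $\varepsilon=0$ and Theorem 3 give

$$1-\frac d{k+1}\ \le\ V(k,d)\ \le\ \exp\Big(-\frac d{10(k+1)}\Big).\tag{4}$$

Thus, for $\varepsilon\le1/2$, the number of observations needed to reach grade $d$ with probability $1-\varepsilon$ under every distribution lies between two absolute constant multiples of $d/\varepsilon$.

## 3 Discussion and extensions

We first ask whether Alice could do better with different questions. A general *test* consists of a standard Borel space $M$ of messages and a Borel function $\ell:M\times\Omega\to[0,1]$, the probability that Alice rejects. A message may be a distribution, a schedule, or a purported data set. Strategies are defined as before, with $M$ in place of $C$.

Let $R_k(\ell)$ be the infimum, over strategies with $k$ observations, of the supremum over $\mu$ of the probability of rejection. It is nonincreasing in $k$, since Bob can discard observations. A *window test* draws a threshold $Z\in\{0,1,\dots,\infty\}$, independently of everything else, and rejects if $G<Z$.

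The next result shows that no test can make additional experience pay off at a faster rate, and that window tests reproduce the performance of every other test up to a constant factor. Part (a) uses a familiar device for lower bounds, that of placing most of the mass on an uninformative point (see Ehrenfeucht et al. (1989)).

**Theorem 4** *Let $\ell$ be any test.*

*(a) For all $0\le j<k$,*

$$R_k(\ell)\ge\theta_j\,\frac{j+1}{k+1}\,R_j(\ell),\qquad\text{where }\theta_j=\max\Big\{\tfrac14,\ \big(1-(j+1)^{-1/3}\big)^2\Big\}.$$

*(b) There is a window test $\ell'$ such that $R_k(\ell)/88\le R_k(\ell')\le R_k(\ell)$ for all $k\ge0$.*

**Proof.** (a) Fix a strategy $\sigma$ with $k$ observations, a point $z\in\Omega$ and $\lambda\in(0,1)$. Put $p=\lambda(j+1)/(k+1)$. Let $B\subset\{1,\dots,k\}$ contain each index independently with probability $p$.

Define a strategy $\sigma'$ with $j$ observations as follows. It draws $B$ conditional on $|B|\le j$, puts its first $|B|$ observations in the positions in $B$, puts $z$ in the other positions, and applies $\sigma$. For every $\mu$, the probability that $\sigma$ is rejected under $p\mu+(1-p)\delta_z$ is at least $p\Pr(|B|\le j)$ times the probability that $\sigma'$ is rejected under $\mu$. Hence

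$$R_k(\ell)\ge p\,\Pr(|B|\le j)\,R_j(\ell).$$

Both the mean and the variance of $|B|$ are at most $\lambda(j+1)$. For $\lambda=1/2$, Markov's inequality gives $\Pr(|B|\le j)\ge1/2$. For $j\ge1$ and $\lambda=1-(j+1)^{-1/3}$, Chebyshev's inequality gives $\Pr(|B|\le j)\ge\lambda$.

(b) Write $R_j=R_j(\ell)$. Set $\psi(0)=0$ and

$$\psi(n)=\tfrac12\inf_{j\ge0}\,(n+j+1)R_j\qquad\text{for }n\ge1.$$

Taking $j=n-1$ gives $\psi(n)\le nR_{n-1}$. For $j<n$ we have $(n+j+1)R_j\ge nR_{n-1}$ by monotonicity. For $j\ge n$ we have $(j+1)R_j\ge nR_{n-1}/4$ by (a). Thus

$$\tfrac18R_{n-1}\le\frac{\psi(n)}n\le R_{n-1}.\tag{5}$$

An infimum of nonnegative, nondecreasing affine functions is concave and nondecreasing, and it remains so when its value at 0 is lowered to 0. Also $\psi(1)\le1$. So the increments of $\psi$ are nonincreasing and lie in $[0,1]$. Hence there is a random threshold $Z$ with $\Pr(Z\ge n)=\psi(n)-\psi(n-1)$ for all $n\ge1$. It satisfies $E\min\{1,Z/n\}=\psi(n)/n$.

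Let $\ell'$ be the corresponding window test and let $n=k+1$. Proposition 1 gives $R_k(\ell')\le\psi(n)/n$, a bound that is trivial for $k=0$. In Theorem 3(a) a single distribution serves for all $d$, so

$$R_k(\ell')\ge E\big[1-e^{-Z/(10n)}\big]\ge\tfrac1{11}E\min\{1,Z/n\}=\frac{\psi(n)}{11n}.$$

Now use (5). ■

For example, suppose Alice wants an expert with $k$ observations to be able to pass with probability $1-\varepsilon$, and wants to deter one with $j$ observations. Let $k\to\infty$ and $j/k\to\alpha\in(0,1)$. By Theorem 4(a), every such test has $R_j\le\min\{1,\varepsilon/\alpha\}+o(1)$. By Theorem 3(b), requiring a grade of $\lfloor\varepsilon(k+1)\rfloor$ achieves $R_j\ge1-2^{-\varepsilon/\alpha}-o(1)$. In the limit this is at least half of what any test can achieve.

We now return to category. Dekel and Feinberg (2005) justified their test by showing that a given prediction passes under only a category 1 set of distributions, and they left room for doubt about whether this is the right notion of smallness. The next theorem gives the notion an operational meaning.

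Say that a test *rejects in finite time* if $\ell(a,\cdot)$ is lower semicontinuous for every message $a$. For a deterministic test this means that the rejection sets are open. For a finite measure $\zeta$ on $M$, write $\ell(\zeta,\mu)=\iint\ell\,d\zeta\,d\mu$.

A *sequential strategy* lets Bob draw observations until he chooses to stop. Formally, it is given by Borel kernels $\sigma_0,\sigma_1,\dots$, where $\sigma_k(x_1,\dots,x_k)(B)$ is the probability that he stops after exactly $k$ observations and sends a message in $B$. We require that he stop almost surely under every $\mu$, but we place no bound on the sample size.

**Theorem 5** *Let $\ell$ be a test that rejects in finite time, and let $0\le\varepsilon<1$. For $\zeta\in\Delta(M)$, let $F_\zeta=\{\mu:\ell(\zeta,\mu)\le\varepsilon\}$. Exactly one of the following holds.*

*(i) Countably many sets $F_\zeta$ cover $\Delta(\Omega)$. In this case, for every $\eta>0$, some sequential strategy is rejected with probability at most $\varepsilon+\eta$ under every distribution.*

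*(ii) There is a nonempty closed set $K\subset\Delta(\Omega)$ such that every $F_\zeta\cap K$ is nowhere dense in $K$. In this case, every sequential strategy is rejected with probability greater than $\varepsilon$ under some distribution.*

**Proof.** By Fatou's lemma, $x\mapsto\int\ell(a,x)\,d\zeta(a)$ is lower semicontinuous. Hence so is $\mu\mapsto\ell(\zeta,\mu)$, and $F_\zeta$ is closed.

Fix a countable base for $\Delta(\Omega)$. Let $U$ be the union of the basic open sets that can be covered by countably many sets $F_\zeta$. Then $U$ itself can be so covered. If $U=\Delta(\Omega)$, we are in case (i). Otherwise let $K=\Delta(\Omega)\setminus U$. If a basic open set $O$ satisfies $O\cap K\subset F_\zeta$, then $O\subset U\cup F_\zeta$, and so $O\subset U$. Thus $F_\zeta\cap K$ has empty interior in $K$, and we are in case (ii). By the Baire category theorem, the two cases are exclusive.

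*Case (i).* List the countably many $\zeta$ as $\zeta_1,\zeta_2,\dots$, with each appearing infinitely often. Let $\delta=\min\{\eta,1\}/3$. At stage $n$, Bob draws $\lceil2^n/\delta^3\rceil$ new observations and estimates $\ell(\zeta_n,\mu)$ by its sample average. If the estimate is at most $\varepsilon+\delta$, he stops and draws his message from $\zeta_n$.

By Chebyshev's inequality, the estimate at stage $n$ errs by more than $\delta$ with probability at most $\delta2^{-n}$. Since $\mu\in F_{\zeta_n}$ for infinitely many $n$, Bob stops almost surely. With probability at least $1-\delta$ he selects a $\zeta_n$ with $\ell(\zeta_n,\mu)\le\varepsilon+2\delta$. So he is rejected with probability at most $\varepsilon+3\delta$.

*Case (ii).* An isolated point of $K$ belongs to no $F_\zeta$, and every strategy is rejected under it with probability greater than $\varepsilon$. So assume that $K$ has no isolated points. Fix a sequential strategy. For $k\ge0$ and $\nu_1,\dots,\nu_k\in K$, define

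$$\xi_k=\int\sigma_k\,d(\nu_1\times\cdots\times\nu_k),\qquad q_k=\xi_k(M).$$

Let $B_k$ be the Borel set of $(\nu_0,\dots,\nu_k)\in K^{k+1}$ such that $q_k>0$ and $\ell(\xi_k,\nu_0)\le\varepsilon q_k$. For fixed $\nu_1,\dots,\nu_k$, its section is either empty or equal to $F_{\xi_k/q_k}\cap K$. By the Kuratowski–Ulam theorem, a Borel set with category 1 sections is of category 1 (Kechris (1995), Theorem 8.41). So $B_k$ is of category 1 in $K^{k+1}$.

The theorem of Mycielski and Kuratowski applies to countably many category 1 relations on a nonempty perfect Polish space. It yields a Cantor set in which no tuple of distinct points satisfies any of the relations (Kechris (1995), Theorem 19.1). Take such a Cantor set in $K$ for the relations $B_k$. Let $\pi$ be a nonatomic probability measure on it, and let $\mu=\int\nu\,d\pi(\nu)$.

Then $\pi^{k+1}(B_k)=0$ for every $k$. Independent draws from $\mu$ can be generated by drawing $\nu_0,\nu_1,\dots$ independently from $\pi$, and then drawing $x_i$ from $\nu_i$. Hence the probability of rejection under $\mu$ is

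$$\sum_{k\ge0}\int\ell(\xi_k,\nu_0)\,d\pi^{k+1}>\varepsilon\sum_{k\ge0}\int q_k\,d\pi^k=\varepsilon,$$

where the last equality holds because Bob stops almost surely. ■

Suppose that for every random message $\zeta$ and every $\delta>0$, there is a dense set of realizations on which $\zeta$ is rejected with probability at least $1-\delta$. The measures with finite support in a dense set are dense in $\Delta(\Omega)$. So for a test that rejects in finite time, case (ii) then holds for every $\varepsilon<1$, with $K=\Delta(\Omega)$. The strong form of non-manipulability established by Olszewski and Sandroni (2009) implies this condition.

The test that requires $G=\infty$ also satisfies it. Given a history of length $t$, continue with 0's up to a date that exceeds $c_{t+1}$ with probability at least $1-\delta$, and then add a 1. Such tests can be passed by an expert who knows the distribution. Yet no sequential strategy guarantees any positive probability of passing them. In this sense they are tests of infinite experience.

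Bob's information need not be a sample. Whatever its source, his information and his strategy together determine a random schedule $\zeta_\mu\in\Delta(C)$ for each true distribution $\mu$. We continue to assume that, given $\mu$, the schedule is independent of Alice's realization. Let $\|\cdot\|$ denote total variation distance, normalized to lie in $[0,1]$. Say that Bob has *sensitivity $L$* if $\mu\mapsto\zeta_\mu$ is Borel and $\|\zeta_\mu-\zeta_\nu\|\le L\|\mu-\nu\|$ for all $\mu$ and $\nu$. Every strategy with $k$ observations has sensitivity $k$. The grade that Bob can guarantee is limited by his sensitivity alone.

**Proposition 6** *Suppose Bob has sensitivity $L$. For all $n\ge2$, $d\ge1$ and $\eta>0$, there is a distribution supported on at most $n$ realizations under which*

$$\Pr(G\ge d)\le e^{-d/(10n)}+\frac Ln+\eta.$$

**Proof.** Let $k=n-1$. Let $\nu$ be the empirical distribution of $x_1,\dots,x_k$, and let $\nu'$ be that of $x_0,\dots,x_k$. Apply Theorem 3(a) to the strategy that reports according to $\zeta_\nu$. Since $\|\nu-\nu'\|\le1/n$, replacing $\zeta_\nu$ by $\zeta_{\nu'}$ raises the probability of $G(c,x_0)\ge d$ by at most $L/n$. By symmetry, the new probability equals the expectation of $(\zeta_{\nu'}\times\nu')\{G\ge d\}$. So some value of $\nu'$ satisfies the bound. ■

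The restriction to Borel strategies cannot simply be dropped. Under the continuum hypothesis, the results of Ben-David et al. (2019) give a map from samples of size $k$ to finite sets with the following property: under every finitely supported distribution, the set contains $x_0$ with probability at least $1-2/(k+1)$. Applying (1) with $\varepsilon=0$ to the uniform distribution on this set gives an infinite grade with the same probability. By Proposition 6, no Borel strategy can guarantee an infinite grade with positive probability, even over finitely supported distributions.

All uncountable Polish spaces are Borel isomorphic. So a Borel grade satisfying (4) exists on each of them, for instance when Alice sees one point of the unit interval. Uncountability is necessary. Let $v=\sup_\mu\inf_{a\in M}\int\ell(a,x)\,d\mu(x)$ be the worst-case probability of rejection for an expert who knows the distribution.

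**Proposition 7** *If the set of realizations is finite, every test has $R_0=v$. If it is countable, every test has $v\le R_k\le v+1/(k+1)$.*

**Proof.** Clearly $R_k\ge v$. Number the realizations and fix $\eta>0$. The minimax theorem holds for a bounded game in which one player has finitely many actions. So for each $N$ there is a random message that is rejected with probability at most $v+\eta$ on each of the first $N$ realizations. This proves the first assertion, by the argument of Sandroni (2003). For the second, let Bob use this message with $N$ equal to the largest number in his sample. By symmetry, Alice's realization has a larger number with probability at most $1/(k+1)$. ■

In particular, no grade with properties 1 and 2 can be determined within a fixed number of periods. Our test shares with earlier non-manipulable tests the feature that rejection, though it occurs in finite time, may take arbitrarily long.

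Finally, we have determined the value of experience only up to a constant. When $k$ is large and $d/k$ is close to a small fixed number $t$, the least worst-case probability of failing to reach grade $d$ lies between approximately $t\ln2$ and $t$. We do not know the exact constant, or whether reporting the empirical distribution is asymptotically optimal.
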